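# Exact Bayesian multidimensional scaling in almost linear amortized time per sweep

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian multidimensional scaling (BMDS) is usually fit by moving one object at a time, at a cost of order $n^2$ per sweep through $n$ objects. Barnes–Hut and landmark methods lower this cost by changing the posterior. We show that, for Euclidean data, an almost linear amortized cost can be had with no approximation. Consider the Gaussian-error posterior in a fixed latent dimension $d\ge2$, with a regular prior and a noise level confined to a fixed range. Consider its random-scan Barker-within-Gibbs chain with location steps of order $n^{-1/2}$. For every $\eta>0$ and all features in $\mathbb R^\Omega$, $\Omega\le n$, we simulate $T$ sweeps of this chain exactly, in expected time $\tilde O((\Omega+n^\eta)\,n\,(T+n+H))$ and memory $\tilde O((\Omega+n^\eta)\,n)$. Arithmetic is over the reals, and $T$ and the inputs are polynomially bounded. Here $H$ is the decrease in relative entropy to the posterior during the run, which is at most $n$ from a warm start. We assume no generative model, unimodality or mixing. For a stored dissimilarity matrix of negative type, the factor $\Omega+n^\eta$ disappears after $\tilde O(n^3)$ preprocessing. The results extend to the truncated-normal likelihood when the noise level is fixed and few dissimilarities fall below it.

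## 1 Introduction

BMDS (Oh & Raftery, 2001) represents $n$ objects by latent points whose distances match observed dissimilarities. Its appeal is that it returns a posterior distribution, which quantifies uncertainty and can sit inside a larger model. Each object interacts with every other, however, so a sweep of the standard sampler takes quadratic time.

Sheth et al. (2026a) reduce this to $O(n\log n)$ with a Barnes–Hut surrogate that replaces groups of high-dimensional feature vectors by their centroids. They prove that the stationary measure concentrates at the true configuration, provided the data follow the model and the pairwise errors vanish uniformly. This does not control posterior uncertainty. It also does not cover their experiments, in which the features have no true planar configuration.

We ask whether the *exact* chain can be run at nearly the Barnes–Hut price on arbitrary feature data. For the Gaussian-error likelihood, latent dimension $d\ge 2$ and steps of order $n^{-1/2}$, the answer is yes in the amortized sense, under the regularity conditions of Assumption 1. For any $\eta>0$, a sweep costs $\tilde O(n\Omega+n^{1+\eta})$, where $n\Omega$ is the size of the input. The extra costs are about one quadratic sweep, paid once, and a term proportional to the relative entropy that the chain loses. Our results concern the cost of a sweep, not the number of sweeps needed to mix.

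## 2 Related Work

**Fast samplers for latent positions.** Holbrook et al. (2021) parallelize the exact BMDS likelihood, which keeps the quadratic operation count. Sheth et al. (2026b) discard most dissimilarities, and Sheth et al. (2026a) aggregate them. For network models, Rastelli et al. (2024) use a grid and Li & Smith (2026) use moment expansions. The latter obtain small total variation error at a cost per sweep close to the number of edges, given a good point estimate. To our knowledge, no earlier exact BMDS sampler has a subquadratic cost per sweep for arbitrary high-dimensional features. A direct fast multipole method does not give one, since its cost grows exponentially with the dimension. Accurate kernel summation in high dimension is also conditionally hard for many kernels (Alman et al., 2020).

**Exact subsampling.** Cornish et al. (2019) combine control variates with Poisson thinning, with guarantees that rest on posterior concentration. Anari et al. (2021) use Bernoulli factories for sublinear Glauber updates of Ising models. Our acceptance step uses the two-coin method of Gonçalves et al. (2017) and a gambler's-ruin device as in Huber (2017); see also Stumpf-Fétizon & Gonçalves (2025). We claim no novelty for that step or for the tree code in Lemma A.1 (Greengard & Rokhlin, 1987). Refreshing forces at several rates is familiar from molecular dynamics (Tuckerman et al., 1992).

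**Other ingredients.** Random projections give rank-$k$ approximations with entrywise error near $k^{-1/2}$ (Udell & Townsend, 2019; Budzinskiy, 2024), but reading an entry from the factors costs $k$. We construct approximations whose entries are much cheaper. The construction draws on locality-sensitive hashing (Datar et al., 2004), random Fourier features (Rahimi & Recht, 2007), error reduction by Richardson iteration (Ahmadinejad et al., 2020) and multi-index Monte Carlo (Haji-Ali et al., 2016). Lemma A.6 is a nonstationary version of the forward–backward martingale argument (Lyons & Zheng, 1988; Naor et al., 2006). Lemma A.5 is a positive-temperature relative of de Leeuw's (1984) observation that dissimilar objects cannot coincide at a local minimum of stress.

## 3 Preliminaries

### 3.1 Bayesian multidimensional scaling

Let $D$ be a symmetric nonnegative $n\times n$ matrix with zero diagonal. A state $S=(X,\kappa)$ consists of locations $x_1,\dots,x_n\in\mathbb R^d$ and a precision $\kappa=1/\sigma^2$. Write $r_{ij}=|x_i-x_j|$. The posterior is $\pi\propto e^{-U}$, where

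$$
U(S)=\frac\kappa2\sum_{i<j}(D_{ij}-r_{ij})^2+V(X)+V_0(\kappa). \tag{1}
$$

Here $V$ is the negative log prior of $X$, and $V_0$ is the negative log prior of $\kappa$ minus $\frac12\binom n2\log\kappa$. This is the Gaussian-error model. When the off-diagonal dissimilarities are positive, it is also the posterior of the censored model $D_{ij}=[r_{ij}+\sigma Z_{ij}]_+$ of Sheth et al. (2026a). The truncated-normal likelihood of Oh & Raftery (2001) adds $\sum_{i<j}\log\Phi(r_{ij}/\sigma)$ to (1) and is treated in Theorem 3.

### 3.2 The reference chain

Fix $\tau>0$ and put $s=\tau n^{-1/2}$. One step picks $i$ uniformly from $\{0,1,\dots,n\}$.

- If $i\ge1$, it proposes $x_i+v$, with $v$ uniform in the ball of radius $s$.
- If $i=0$, it proposes $\kappa+v_0$, with $v_0$ uniform in $[-\tau/n,\tau/n]$. If $\kappa$ is fixed, it does nothing.

The proposal is accepted with Barker's probability $1/(1+e^{\Delta})$, where $\Delta$ is the change in $U$. The kernel is $\pi$-reversible. Barker's probability is at least half the Metropolis probability, so the two Dirichlet forms agree within a factor of two. The step sizes match the natural scales of $x_i$ and $\kappa$, which enter $n-1$ and $\binom n2$ likelihood terms respectively.

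A sweep is $n$ steps. We run $N=nT$ steps, write $\nu_t$ for the law of $S_t$, and define the *dissipation*

$$
H=\mathrm{KL}(\nu_0\,\|\,\pi)-\mathrm{KL}(\nu_N\,\|\,\pi)\ \ge 0. \tag{2}
$$

**Assumption 1 (Regular prior and polynomial range).** The constants $d\ge2$, $\tau>0$ and $c_0\ge2$ are fixed, and the following hold.

- **(A1)** $V$ is continuous and $e^{-V}$ is integrable. The change in $V$ from moving one location can be computed in polylogarithmic time. The changes from $x_i\mapsto x_i+v$ and $x_i\mapsto x_i-v$ sum to at most $c_0n|v|^2$.
- **(A2)** The precision is either fixed in $[1/c_0,c_0]$, or has a positive continuous prior density on this interval that can be evaluated in unit time.
- **(A3)** $T$, all $D_{ij}$ and all initial $|x_i|$ are at most $n^{c_0}$, and $\mathrm{KL}(\nu_0\|\pi)<\infty$.

Condition (A1) holds for independent normal priors, fixed normal mixtures, and bounded-degree Gaussian Markov random fields with conditional precisions $O(n)$.

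Real arithmetic, comparisons, rounding, elementary functions, $\Phi$, and uniform and normal draws have unit cost. Constants $C$ and the powers of $\log n$ hidden in $\tilde O$ depend only on $d,\tau,c_0$ and, where it appears, $\eta$. We take $n$ larger than such a constant, since smaller instances can be simulated directly.

## 4 A multilevel framework for Bayesian multidimensional scaling

### 4.1 Ladders of approximations

A *block term* is a matrix with entries $a_ib_j\mathbf 1\{\chi(i)=\chi(j)\}$, for vectors $a,b$ and a labeling $\chi$. Every rank-one matrix is a block term. Let $L=\lceil\log_4n\rceil$.

**Definition 1 (Ladder).** A *ladder for $D$ with overhead $Q\ge1$* is a sequence of symmetric matrices $D^0,\dots,D^{L-1}$ with three properties.

- **(L1)** $|D^\ell_{ij}-D_{ij}|\le2^{-\ell-1}(D_{ij}+s)$ for all $i\ne j$.
- **(L2)** $D^\ell$ is a sum of at most $Q4^\ell$ block terms, which can be listed one at a time in time $\tilde O(n)$ each.
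- **(L3)** Any entry of $D$ or $D^\ell$ can be computed in time $\tilde O(Q)$.

Set $D^{-1}=0$, $D^L=D$ and $B^\ell=D^\ell-D^{\ell-1}$. Then $D=\sum_{\ell=0}^LB^\ell$, and $|B^\ell_{ij}|\le2^{1-\ell}(D_{ij}+s)$ for $i\neq j$.

### 4.2 Cost guarantees for exact BMDS

To *simulate the chain exactly* means to output, one move at a time, a trajectory with the same law as $(S_0,\dots,S_N)$.

**Theorem 1 (Euclidean features).** *Suppose Assumption 1 holds and $D_{ij}=\|y_i-y_j\|$ for given points $y_1,\dots,y_n\in\mathbb R^\Omega$, with $\Omega\le n$. For each fixed $\eta\in(0,1)$, the reference chain for (1) can be simulated exactly for $T$ sweeps in expected time*

$$
\tilde O\big((\Omega+n^\eta)\,n\,(T+n+H)\big),
$$

*including all preprocessing, and with memory $\tilde O((\Omega+n^\eta)\,n)$.*

A matrix has *negative type* if $D_{ij}=\|u_i-u_j\|^2$ for some vectors $u_i$. Examples include Euclidean distances (Schoenberg, 1938), Hamming distances, tree metrics and cosine dissimilarities.

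**Theorem 2 (Negative type).** *Suppose Assumption 1 holds and $D$ is a stored matrix of negative type. The reference chain for (1) can be simulated exactly for $T$ sweeps in expected time $\tilde O(n^3+n(T+H))$, with memory $\tilde O(n^2)$.*

**Remark 1 (Size of $H$).** If $\nu_0$ is $\pi$ conditioned on an event of posterior probability at least $e^{-n}$, then $H\le \mathrm{KL}(\nu_0\|\pi)\le n$. Theorem 1 then gives $\tilde O(n\Omega+n^{1+\eta})$ per sweep once $T\ge n$.

Suppose instead that we start from a given state, jittered uniformly over balls of radius $s$ and, if $\kappa$ is unknown, an interval of length $1/n$. The law $\nu_N$ is supported on balls of radius $(N+1)s$, so differential entropy increases by $O(n\log n)$. Hence

$$
H\le\mathbb E[U(S_0)-U(S_N)]+O(n\log n).
$$

Thus the chain pays only for the energy it actually loses. In particular, the bound applies to a chain that stays in one local mode. With bounded dissimilarities and starting coordinates, a standard normal prior for $X$ and a fixed prior for $\kappa$, we always have $H=O(n^2)$.

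**Theorem 3 (Truncated-normal likelihood).** *Fix $\sigma=1$ and add $\sum_{i<j}\log\Phi(r_{ij})$ to $U$. Let $K$ be the expected number of steps that select an object $i$ with*

$$
\Gamma_i^-:=s^2\sum_{j\ne i:\,D_{ij}<1}\frac1{\max(s,r_{ij})}>\log n .
$$

*Then Theorems 1 and 2 hold with $H+K$ in place of $H$. If each row of $D$ has at most $\sqrt n$ entries below $1$, then $K=0$.*

All three theorems follow from the next result and the ladders built in Appendix B.

**Proposition 1.** *Under Assumption 1, given a ladder with overhead $Q$, Algorithm 1 simulates the reference chain for (1) exactly. It takes expected time $\tilde O(Qn(T+n+H))$ and additional memory $\tilde O(Qn)$.*

**Proof Sketch.** The full proof is in Appendix A. Computing all forces due to $B^\ell$ costs about $4^\ell$ per object, so we can afford to do it once every $4^\ell$ sweeps. In that time a reversible chain moves each object by about $2^\ell s$. The entries of $B^\ell$ have relative size $2^{-\ell}$, which cancels this growth. The stale forces therefore leave a remainder of polylogarithmic total size, and a Bernoulli factory accounts for it exactly.

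The argument can fail if an object travels too fast, or if many dissimilar objects crowd around it. Either event reveals the direction of time, so its expected number of occurrences is $O(H+1)$.

### 4.3 Bayesian computation

Let $u(a)=a/|a|$, with $u(0)=0$. Lemma A.1 provides an antisymmetric kernel $g(a,b)\approx u(a-b)$ that can be summed quickly. At each level $\ell$ we store *anchors* $z_i^\ell$ and *forces*

$$
F_i^\ell=\sum_{j\ne i}B^\ell_{ij}\,g^\ell_{ij},\qquad g^\ell_{ij}=g(z_i^\ell,z_j^\ell),\qquad F_i=\sum_\ell F_i^\ell . \tag{3}
$$

We maintain $|x_i-z_i^\ell|\le\rho_\ell:=2^\ell s\log^2n$. A *refresh* of level $\ell$ resets all its anchors to the current locations. A *repair* resets one anchor. Both restore (3).

Define the remainders

$$
e_{ij}=\sum_\ell B^\ell_{ij}\big(|x_i+v-x_j|-r_{ij}-v\cdot g^\ell_{ij}\big),\qquad
e'_{ij}=\sum_\ell B^\ell_{ij}\big(r_{ij}-(x_i-x_j)\cdot g^\ell_{ij}\big).
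$$

Expanding the square in (1) gives, for a location proposal $X'$,

$$
\Delta=V(X')-V(X)+\kappa\Big[\tfrac{n-1}2|v|^2+v\cdot\sum_j(x_i-x_j)-v\cdot F_i\Big]-\kappa\sum_{j\ne i}e_{ij}. \tag{4}
$$

For a precision proposal, the symmetry of $B^\ell$ and antisymmetry of $g$ give

$$
\Delta=V_0(\kappa+v_0)-V_0(\kappa)+v_0\Big[\tfrac12\sum_{i<j}(D_{ij}^2+r_{ij}^2)-\sum_ix_i\cdot F_i\Big]-\frac{v_0}2\sum_{i\ne j}e'_{ij}. \tag{5}
$$

Precision proposals outside $[1/c_0,c_0]$ are rejected. Lemmas A.2 and A.3 provide weights $w_{ij}$ that bound the remainders and are easy to sample. Call row $i$ *heavy* if $W_i:=\sum_{j\ne i}w_{ij}>\log^2n$.

> **Algorithm 1: Exact multilevel BMDS.** For $t=0,\dots,N-1$:
>
> 1. Refresh each level $\ell$ for which $n4^\ell$ divides $t$.
> 2. Draw $i$ and the proposal as in Section 3.2.
> 3. Compute all terms of (4) or (5) except the remainders. Sum directly the remainders that lie in heavy rows.
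> 4. Accept or reject by Lemma A.4, applied to the other remainders with the bounds of Lemma A.3.
> 5. If $x_i$ moved, update $\sum_jx_j$ and the weights. Repair each level at which $|x_i-z_i^\ell|>\rho_\ell$.

## 5 Discussion

For Euclidean features and the chain of Section 3.2, an almost linear amortized cost per sweep does not require a surrogate posterior. Tree codes and low-rank summaries still do most of the work, but they affect only the running time. Any mixing or consistency result for the reference chain therefore applies unchanged to Algorithm 1.

The analysis has limits. The logarithmic factors are large, especially for small $\eta$, and we report no experiments. A poor start can make $H$ of order $n^2$, in which case the bound becomes almost linear per sweep only for $T$ of that order. We use Barker's rule, a random scan and fixed step sizes, whereas Sheth et al. (2026a) use Metropolis updates with adaptive steps. We do not cover $d=1$, or the truncated likelihood with unknown $\sigma$. Nor do we cover matrices outside negative type, such as distances corrupted by independent noise.

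## A Cost of the exact sampler

Assumption 1 is in force throughout. Put $h_m=2^ms$. By (A3), we can choose $M=O(\log n)$ so that all locations visited during the run are within distance $h_M$ of one another. We use nested grids of cubes of side $h_m$, for $0\le m\le M$. Dictionaries are balanced search trees. Define the *crowding* of object $i$ by

$$
\Gamma_i=s^2\sum_{j\ne i}\frac{D_{ij}}{\max(s,r_{ij})}.
$$

### A.1 Proof strategy for Proposition 1

Section A.2 bounds the cost of a refresh. Sections A.3 and A.4 show that steps are cheap except for heavy rows. Section A.5 bounds the expected numbers of heavy rows and repairs. Section A.6 adds the costs.

### A.2 A standard tree code

**Lemma A.1.** *There is an antisymmetric kernel $g$, computable in time $\tilde O(1)$, such that for $|a-b|\le h_M$,*

$$
|g(a,b)-u(a-b)|\le C\,s^2/\max(s,|a-b|)^2 .
$$

*For any block term $B$ and any anchors $z_j$, all sums $\sum_jB_{ij}\,g(z_i,z_j)$ can be computed exactly in time $\tilde O(n)$.*

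*Proof.* Let $c_m(a)$ be the center of the level-$m$ cube containing $a$. Take the largest $m\le M$ with $|c_m(a)-c_m(b)|\ge8\sqrt d\,h_m$. If there is none, then $|a-b|\le Cs$, and we set $g=0$.

Otherwise, put $c=c_m(a)-c_m(b)$ and $w=a-b-c$, so that $|w|\le|c|/8$. Let $g(a,b)$ be the degree-$2M$ Taylor polynomial of $u$ at $c$, evaluated at $w$. It is antisymmetric because $u$ is odd. For complex $|\zeta|\le2$,

$$
(c+\zeta w)\cdot(c+\zeta w)=|c|^2(1+\epsilon),\qquad|\epsilon|\le 9/16. \tag{A.1}
$$

Hence $\zeta\mapsto u(c+\zeta w)$ extends holomorphically to this disc, with norm at most $2$. By Cauchy's estimate, the error at $\zeta=1$ is at most $2\cdot4^{-M}=2(s/h_M)^2$.

Whether a pair uses level $m$ depends only on its two level-$m$ cubes. In that case $m<M$, and the parent cubes fail the separation test. Each cube therefore interacts with $O(1)$ cubes at its level. On each interacting pair of cubes, $g$ is a polynomial with $\tilde O(1)$ coefficients, found by power series arithmetic. Its weighted sums are determined by $\tilde O(1)$ moments of the source cube. Apply this separately to each label class of the block term. ∎

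### A.3 Weights and remainders

**Lemma A.2.** *There are weights $w_{ij}$, depending on the current $X$, such that*

$$
\frac{s^2(D_{ij}+s)}{\max(s,r_{ij})}\le w_{ij}\le24\sqrt d\,\frac{s^2(D_{ij}+s)}{\max(s,r_{ij})}.
$$

*In particular, $W_i\le C(1+\Gamma_i)$. With memory $\tilde O(Qn)$, each of the following takes time $\tilde O(Q)$: computing $w_{ij}$ or $W_i$, drawing $j$ with probability $w_{ij}/W_i$, and moving one location.*

*Proof.* Let $k_{ij}$ be the sum of $1/h_m$ over the levels at which $x_i$ and $x_j$ lie in equal or touching cubes. This occurs whenever $r_{ij}\le h_m$, and only if $r_{ij}\le2\sqrt d\,h_m$. Thus $\frac12\le k_{ij}\max(s,r_{ij})\le4\sqrt d$. Set $w_{ij}=4s^2(D^0_{ij}+s)k_{ij}$. The bounds follow from (L1), and the bound on $W_i$ uses $ns^2=\tau^2$.

The matrix $D^0+s$ is a sum of at most $Q+1$ block terms $a_ib_j\mathbf 1\{\chi(i)=\chi(j)\}$, which we store. For each term, level, cube, label and dyadic interval of indices, store the sum of the corresponding $b_j$. Empty entries are omitted. Each object contributes to $\tilde O(Q)$ entries. The sum of $w_{ij}$ over $j\ne i$ in a dyadic interval takes $\tilde O(Q)$ lookups, after subtracting the contribution of $i$ itself. To draw $j$, descend through the dyadic intervals. ∎

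**Lemma A.3.** *If $|x_j-z_j^\ell|\le\rho_\ell$ for all $j,\ell$, then*

$$
|\kappa e_{ij}|\le w_{ij}\log^4n,\qquad|v_0e'_{ij}|\le n^{-1/2}\,w_{ij}\log^5n .
$$

*Proof.* Fix $\ell$. Write $\rho=\rho_\ell$, $a=x_i-x_j$ and $\hat a=z_i^\ell-z_j^\ell$, so that $|a-\hat a|\le2\rho$. We claim that

$$
\big||a+v|-|a|-v\cdot g^\ell_{ij}\big|\le\frac{Cs\rho}{\max(s,|a|)},\qquad
\big||a|-a\cdot g^\ell_{ij}\big|\le\frac{C\rho^2}{\max(s,|a|)}. \tag{A.2}
$$

If $|a|\le4\rho$, both bounds follow from $|g|\le C$.

If $|a|>4\rho$, the Jacobian of $u$ has norm at most $2/|a|$ on the ball of radius $2\rho$ about $a$. So $u$ varies by at most $C\rho/|a|$ on that ball. Lemma A.1 also gives $|g^\ell_{ij}-u(\hat a)|\le Cs^2/|a|^2$. The claim now follows from the identities

$$
|a+v|-|a|=\int_0^1v\cdot u(a+tv)\,dt,\qquad |a|-a\cdot u(\hat a)=\tfrac12|a|\,|u(a)-u(\hat a)|^2 .
$$

Multiply (A.2) by $|B^\ell_{ij}|\le2^{1-\ell}(D_{ij}+s)$ and sum over $\ell$. This gives $|e_{ij}|\le Cw_{ij}\log^3n$ and $|e'_{ij}|\le C2^Lw_{ij}\log^4n$. Finally, use $\kappa\le c_0$, $2^L\le2\sqrt n$ and $|v_0|\le\tau/n$. ∎

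### A.4 An exact acceptance step

**Lemma A.4.** *Let $\Delta=\Delta_0+\sum_j\epsilon_j$, where $|\epsilon_j|\le b_j$. Suppose that $\Delta_0$ and $\Lambda=\sum_jb_j$ are known. Suppose we can draw $j$ with probability $b_j/\Lambda$ and evaluate $\epsilon_j/b_j$. Then we can generate an event of probability $1/(1+e^\Delta)$ with $O((1+\Lambda)^2)$ expected draws and operations.*

*Proof.* Let $k=\lfloor\Lambda\rfloor+1$. Choose a sign, $+$ against $-$ with odds $e^{-\Delta_0/k}$. Draw a Poisson$(\Lambda/k)$ number of indices. Mark each with probability $(1\pm\epsilon_j/b_j)/2$, according to the sign. No index is marked with probability

$$
p_\pm=\exp\Big(-\frac{\Lambda\pm\sum_j\epsilon_j}{2k}\Big)\ge e^{-1}.
$$

In that case output the sign, and otherwise start again. The output has odds $e^{-\Delta_0/k}p_+/p_-=e^{-\Delta/k}$, and its expected cost is $O(1)$.

Use independent outputs as the steps of a walk started at $0$ and stopped at $\pm k$. By the gambler's ruin formulas, it ends at $+k$ with odds $e^{-\Delta}$, after at most $k^2$ steps on average. ∎

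### A.5 Expensive events dissipate entropy

Let $\mathbb P$ be the law of $(S_0,\dots,S_N)$. Under a second law $\mathbb Q$, draw $S_N\sim\nu_N$ and generate $S_{N-1},\dots,S_0$ by running the same kernel. Let $f_t=d\nu_t/d\pi$. By reversibility, $\mathbb P$ and $\mathbb Q$ have densities $f_0(S_0)$ and $f_N(S_N)$ with respect to the stationary path law. Hence $\mathrm{KL}(\mathbb P\|\mathbb Q)=H$. The entropy inequality then gives, for every bounded function $Y$ of the path,

$$
\mathbb E_{\mathbb P}Y\le H+\log\mathbb E_{\mathbb Q}e^Y. \tag{A.3}
$$

**Lemma A.5 (Crowding).** *Let $n_t$ be the number of objects with $\Gamma_i>\log^{3/2}n$ in state $S_t$. Then*

$$
\mathbb E\sum_{t<N}\frac{n_t}{n+1}\le128(H+2).
$$

*Proof.* For $|v|\le s$, let $G(a,v)=|a+v|+|a-v|-2|a|$. Let $v_\perp$ be the component of $v$ orthogonal to $u(a)$, using any fixed unit vector in place of $u(a)$ when $a=0$. Then

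$$
\frac{|v_\perp|^2}{2\max(s,|a|)}\le G(a,v)\le\frac{2s^2}{\max(s,|a|)}. \tag{A.4}
$$

For the upper bound, $G\le2|v|$. Also $G\le|v|^2/|a|$, because $|a\pm v|\le(|a\pm v|^2+|a|^2)/(2|a|)$. For the lower bound, add the two inequalities

$$
|a\pm v|-u(a)\cdot(a\pm v)\ge\frac{|v_\perp|^2}{2|a\pm v|}
$$

and use $|a\pm v|\le2\max(s,|a|)$.

Let $\Sigma(v)=\sum_{j\ne i}D_{ij}G(x_i-x_j,v)$. Since $d\ge2$, we have $\mathbb E|v_\perp|^2=s^2(d-1)/(d+2)\ge s^2/4$. By (A.4), $0\le\Sigma\le2\Gamma_i$ and $\mathbb E\Sigma\ge\Gamma_i/8$. Therefore $\Sigma\ge\Gamma_i/16$ with probability at least $1/32$.

By (1), (A1) and (A2), the energy changes for the proposals $\pm v$ satisfy

$$
\Delta(v)+\Delta(-v)\le\kappa\big((n-1)|v|^2-\Sigma(v)\big)+c_0n|v|^2\le C-\Sigma(v)/c_0. \tag{A.5}
$$

Suppose $\Gamma_i>\log^{3/2}n$. The law of $v$ is symmetric and $\log N=O(\log n)$. So, with probability at least $1/64$, the proposal has $\Delta\le-\log N$. It is then accepted with probability at least $1/2$.

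Let $Y$ count the steps that lower $U$ by at least $\log N$. We have shown that the sum in the lemma has expectation at most $128\,\mathbb E_{\mathbb P}Y$. Under $\mathbb Q$, each such step is a backward move that raises $U$ by at least $\log N$. Given the backward past, this has probability at most $1/N$. Hence $\mathbb E_{\mathbb Q}e^Y\le(1+(e-1)/N)^N\le e^2$. Apply (A.3). ∎

**Lemma A.6 (Displacement).** *At each level $\ell$, the expected number of repairs is at most $H+2$.*

*Proof.* Let $\beta_i(S)$ be the expected one-step displacement of $x_i$ from state $S$, so that $|\beta_i|\le s/n$. Write $\delta_{t,i}=x_i(t)-x_i(t-1)$ and define

$$
\xi_{t,i}=\delta_{t,i}-\beta_i(S_{t-1}),\qquad\xi^*_{t,i}=-\delta_{t,i}-\beta_i(S_t).
$$

These are martingale differences, forward under $\mathbb P$ and backward under $\mathbb Q$ respectively. For $a<b$,

$$
\sum_{a<t\le b}(\xi_{t,i}-\xi^*_{t,i})=2\big(x_i(b)-x_i(a)\big)+\beta_i(S_b)-\beta_i(S_a). \tag{A.6}
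$$

A *record* consists of an object $i$, a signed coordinate vector $\theta$, and an interval $(a,b]$ of at most $n4^\ell$ steps. Call it *large* if $\sum_{a<t\le b}\theta\cdot\xi_{t,i}>\rho_\ell/(2\sqrt d)$. A family of records is *compatible* if the intervals belonging to the same object are disjoint. Let $Y$ be the largest size of a compatible family of large records. Define $Y^*$ in the same way from $\xi^*$.

Each repair ends an interval that began when that anchor was last set. The interval has at most $n4^\ell$ steps, and the object's displacement over it exceeds $\rho_\ell$. By (A.6), one of the two martingale sums has norm above $\rho_\ell/2$. The number of repairs is therefore at most $Y+Y^*$.

Fix a compatible family of $k$ records. Set $\lambda_{t,i}=\theta/(2^\ell s)$ on each record, and $\lambda_{t,i}=0$ elsewhere. A step moves at most one object, by at most $s$, and each object moves with probability at most $1/n$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

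$$
\mathbb E_{\mathbb P}\Big[\exp\Big(\sum_i\lambda_{t,i}\cdot\xi_{t,i}\Big)\,\Big|\,S_0,\dots,S_{t-1}\Big]\le\exp\Big(\frac{s^2}n\sum_i|\lambda_{t,i}|^2\Big).
$$

Summed over time, each record contributes at most $1$ to the exponent on the right. By Markov's inequality, all $k$ records are large with probability at most $\exp(k-k\log^2n/(2\sqrt d))$.

There are at most $2dn(N+1)^2=n^{O(1)}$ records. A union bound gives $\mathbb P(Y\ge k)\le e^{-2k}$, so $\mathbb E_{\mathbb P}Y\le1$. The same argument in reversed time gives $\mathbb Q(Y^*\ge k)\le e^{-2k}$, so $\mathbb E_{\mathbb Q}e^{Y^*}\le2$. By (A.3), $\mathbb E_{\mathbb P}Y^*\le H+1$. ∎

### A.6 Proof of Proposition 1

The anchor condition holds at the start of every step, and (4) and (5) are identities. By Lemmas A.3 and A.4, given the entire past of the algorithm, each proposal is accepted with probability $1/(1+e^\Delta)$. The trajectory therefore has the law of the reference chain, and Lemmas A.5 and A.6 apply to it. It remains to add the costs.

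*Initialization.* Computing $\sum D_{ij}^2$ and building the weights costs $\tilde O(Qn^2)$.

*Refreshes.* For $\ell<L$, list the block terms of $B^\ell$ and apply Lemma A.1 to each. This costs $\tilde O(Qn4^\ell)$. For $\ell=L$, direct summation meets the same bound because $4^L\ge n$. There are at most $1+T4^{-\ell}$ refreshes at level $\ell$. The total is $\tilde O(Qn(T+n))$.

*Location steps.* If the row is not heavy, Lemma A.4 is applied with $\Lambda\le\log^6n$. Each draw costs $\tilde O(Q)$, as does the remaining bookkeeping. The total is $\tilde O(QnT)$.

*Precision steps.* Their expected number is at most $T$. Computing all $W_i$ and the known terms of (5) costs $\tilde O(Qn)$, since $\sum_{i<j}r_{ij}^2=n\sum_i|x_i|^2-|\sum_ix_i|^2$. The rows that are not heavy give $\Lambda\le\sqrt n\log^7n$. We draw a pair by choosing such a row in proportion to $W_i$ and then applying Lemma A.2. Lemma A.4 needs $\tilde O(n)$ draws. The total is $\tilde O(QnT)$.

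*Heavy rows.* Each costs $\tilde O(Qn)$. By Lemma A.2, a heavy row has $\Gamma_i>\log^{3/2}n$. From state $S_t$, the expected number summed directly is at most $n_t/(n+1)$ for each of the two kinds of step. By Lemma A.5, the total is $\tilde O(Qn(H+1))$.

*Repairs.* Resetting $z_i^\ell$ requires recomputing $F_i^\ell$ and changing one summand in every other $F_j^\ell$. This costs $\tilde O(Qn)$. By Lemma A.6, the total is $\tilde O(Qn(H+1))$.

The weights take memory $\tilde O(Qn)$. The anchors, forces and tree code take $\tilde O(n)$. ∎

### A.7 Proof of Theorem 3

The ladders are unchanged, so it suffices to prove Proposition 1 with $H+K$ in place of $H$. Let $\psi=\log\Phi$ and $u^\Phi(a)=\psi'(|a|)u(a)$, the gradient of $\psi(|a|)$ away from $0$.

*Tree code.* By (A.1), the complexified distance $r$ satisfies $|\arg r|<\pi/4$ and $\cos(2\arg r)\ge0.82$. Thus $|\phi(r)|\le\phi(0)$, where $\phi=\Phi'$. Integrating $\phi$ outward along the ray through $r$ gives $|1-\Phi(r)|\le1/(2\sqrt{0.82})<0.56$. Hence $\psi'=\phi/\Phi$ is holomorphic and bounded there, and Lemma A.1 holds for $u^\Phi$.

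*Remainders.* We store the additional forces for $u^\Phi$, with coefficients $1$, at the level-$0$ anchors. The field $u^\Phi$ is bounded and has Jacobian $O(1/|a|)$. So the first bound in (A.2) holds for increments of $\psi(|a|)$. Replace $D^0_{ij}+s$ by $D^0_{ij}+s+1$ in the weights. The location bound in Lemma A.3 then covers the additional remainders, and $W_i\le C(1+\Gamma_i+\Gamma_i^-)$.

*Crowding.* The function $\psi$ is concave and $\psi'(0)<0.8$. Therefore $\psi(|a|)-0.8|a|$ is concave in $a$. Using (A.4), inequality (A.5) becomes

$$
\Delta(v)+\Delta(-v)\le C-\sum_{j\ne i}(D_{ij}-0.8)\,G(x_i-x_j,v)\le C-0.2\,\Sigma(v)+2\Gamma_i^- .
$$

The proof of Lemma A.5 thus applies to objects with $\Gamma_i>\log^{3/2}n$ and $\Gamma_i^-\le\log n$. These include every heavy row with $\Gamma_i^-\le\log n$. The other heavy rows are selected at most $K$ times in expectation. Lemma A.6 is unchanged.

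Finally, if row $i$ has at most $\sqrt n$ entries below $1$, then $\Gamma_i^-\le s\sqrt n=\tau\le\log n$. ∎

## B Construction of ladders

We use the following bound (Laurent & Massart, 2000). For $k\ge1$ and $x>0$,

$$
\mathbb P\big(|\chi^2_k/k-1|>2\sqrt{x/k}+2x/k\big)\le2e^{-x}. \tag{B.1}
$$

Both constructions below satisfy (L2) and (L3) always, and (L1) with probability $1-o(1)$. We check (L1) on all pairs, in time $\tilde O(Qn^2)$, and redraw if it fails. Their randomness therefore has no effect on exactness.

### B.1 Proof of Theorem 2

Let $J=I-n^{-1}\mathbf 1\mathbf 1^\top$. A pivoted Cholesky factorization of $-\frac12JDJ$ gives vectors $u_i\in\mathbb R^n$ with $D_{ij}=\|u_i-u_j\|^2$.

Let $D^\ell_{ij}$ be the average of $(\xi\cdot(u_i-u_j))^2$ over $k=\lceil256\cdot4^\ell\log n\rceil$ independent standard normal vectors $\xi$. This matrix is a sum of $3k$ rank-one terms. By (B.1) with $x=4\log n$, (L1) holds with probability $1-o(1)$.

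Store the projections and tabulate every $D^\ell$. This takes time $\tilde O(n^3)$ and memory $\tilde O(n^2)$, and gives a ladder with $Q=O(\log n)$. Apply Proposition 1. ∎

### B.2 Proof of Theorem 1

We construct a ladder with $Q=\Omega+n^\eta$ without tabulating any matrix. Put

$$
q=\lceil16/\eta\rceil,\qquad\gamma=\eta/(100q),\qquad A=n^\gamma,\qquad\alpha=A^{-8}.
$$

Let $m$ be a power of two in $[n^{\eta/2},2n^{\eta/2})$. Products and powers of matrices below are entrywise. Each $\xi$ is an independent standard normal vector in $\mathbb R^\Omega$.

**Step 1: Selecting a scale.** Let $\omega_b=(s/n)A^{2b-1}$ for $0\le b\le b^*$. Here $b^*=O(1)$ is the first index with $\omega_{b^*}/A\ge n^{c_0}$. Consider the labeling

$$
\chi(i)=\lfloor\xi\cdot y_i/\omega_b+\vartheta\rfloor,\qquad\vartheta\sim\mathrm{Unif}[0,1].
$$

It separates $i$ and $j$ with probability at most $D_{ij}/\omega_b$. It joins them with probability at most $\omega_b/D_{ij}$.

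Let $E^b_{ij}$ be the majority vote of $\mathbf 1\{\chi(i)=\chi(j)\}$ over $k$ independent labelings, where $k\ge8/\gamma$ is a fixed odd integer. If $D_{ij}\le\omega_b/A$, then $E^b_{ij}=1$ except with probability $2^kA^{-k/2}=O(n^{-4})$. If $D_{ij}\ge A\omega_b$, then $E^b_{ij}=0$ with the same guarantee. With probability $1-o(1)$, both implications hold for all $b,i,j$.

A majority is a multilinear polynomial in its inputs, and a product of label-equality indicators is again such an indicator. So $E^b$ is a sum of $O(1)$ block terms.

On the event just described, $E^{b-1}\le E^b$ and $E^{b^*}\equiv1$. Thus $E^0$ and the matrices $E^b-E^{b-1}$ are indicators that partition the pairs. If $E^0_{ij}=1$, then $D_{ij}<s/n$, and the value $0$ satisfies (L1). If $E^b_{ij}-E^{b-1}_{ij}=1$, then $A^{-4}\le D_{ij}/(A\omega_b)\le1$.

Fix $b$, measure the features in units of $A\omega_b$, and write $t_{ij}=\|y_i-y_j\|^2$. Call a pair *active* if $t_{ij}\in[\alpha,1]$. It suffices to approximate $\sqrt t$ on active pairs to relative error $2^{-\ell-1}$, using $\tilde O(4^\ell n^{\eta/2})$ rank-one terms. Restoring the units, multiplying by $E^b-E^{b-1}$ and summing over $b$ then gives $D^\ell$.

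**Step 2: From square roots to reciprocals.** Let $h=1/\log n$. For integers $|c|\le3\log^2n$, put

$$
\lambda_c=e^{2ch},\qquad p_c=\frac{t+\lambda_c}{1+\lambda_c},\qquad\mu_c=\frac h\pi\operatorname{sech}(ch).
$$

On active pairs $p_c\in[\alpha,1]$, and direct substitution gives

$$
\mu_c\,\frac t{p_c}=\sqrt t\;\frac h\pi\operatorname{sech}\big(ch-\log\sqrt t\big).
$$

The Fourier transform of $\operatorname{sech}$ is $\pi\operatorname{sech}(\pi\,\cdot/2)$. By Poisson summation, the factors multiplying $\sqrt t$ sum over all integers $c$ to $1+O(e^{-\pi^2/h})$. Since $|\log\sqrt t|\le\frac12\log n$, the omitted indices contribute $O(n^{-2})$. Hence

$$
\sum_c\mu_c\,t/p_c=(1+O(n^{-2}))\sqrt t. \tag{B.2}
$$

**Step 3: A self-correcting reciprocal.** Let $\Theta=\alpha^{-1}\log n$, and draw $\vartheta$ uniformly from $[0,\Theta]$. The random matrix

$$
\Theta\,e^{-\vartheta\lambda_c/(1+\lambda_c)}\cos\Big(\sqrt{2\vartheta/(1+\lambda_c)}\;\xi\cdot(y_i-y_j)\Big)
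$$

is a sum of two rank-one terms. Its entries are bounded by $\Theta$, and its mean is $\int_0^\Theta e^{-\vartheta p_c}d\vartheta=(1-e^{-\Theta p_c})/p_c$.

Take $m$ independent copies. Let $R_c$ be their average, and let $R_c^{(a)}$ be the average of the first $\min(2^a,m)$. By Hoeffding's inequality, the following holds with probability $1-o(1)$: each of these averages, of $k$ copies say, is entrywise within $\Theta\log n/\sqrt k$ of the mean. On active pairs it follows that

$$
|1-p_cR_c|\le n^{-1}+\Theta\log n/\sqrt m\le n^{-\eta/8}.
$$

The geometric sum gives $R_c\sum_{k<q}(1-p_cR_c)^k=\big(1-(1-p_cR_c)^q\big)/p_c$, and $n^{-q\eta/8}\le n^{-2}$. Combining this with (B.2), on active pairs,

$$
P:=\sum_c\mu_c\,t\,R_c\sum_{k<q}(1-p_cR_c)^k=(1+O(n^{-2}))\sqrt t. \tag{B.3}
$$

The expression $P$ is a sum of $\tilde O(1)$ monomials in $t$ and the $R_c$. Each has degree at most $2q$ and a bounded coefficient.

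**Step 4: Truncating a multilevel expansion.** For $2^a<\Omega$, let $t^{(a)}_{ij}$ be the average of $(\xi\cdot(y_i-y_j))^2$ over the first $2^a$ vectors of an independent sequence. For $2^a\ge\Omega$, let $t^{(a)}=t$. By (B.1), with probability $1-o(1)$, all entries satisfy $|t^{(a)}-t|\le16\log n\cdot2^{-a/2}\,t$.

For $f=t$ or $f=R_c$, set $\delta_af=f^{(a)}-f^{(a-1)}$, with $f^{(-1)}=0$. Then $f=\sum_a\delta_af$, with $O(\log n)$ nonzero summands. Each $\delta_af$ is symmetric and is a sum of at most $6\cdot2^a$ rank-one terms. On active pairs,

$$
|\delta_af|\le Z\,2^{-a/2},\qquad Z=C\alpha^{-1}\log^2n .
$$

Expand each monomial $f_1\cdots f_k$ of $P$ into the products $\delta_{a_1}f_1\cdots\delta_{a_k}f_k$. Since $k\le2q$, there are $\tilde O(1)$ products in all. At level $\ell$, keep those with

$$
2^{a_1+\dots+a_k}\le4^\ell n^{\eta/2}.
$$

Each kept product is a sum of at most $6^{2q}4^\ell n^{\eta/2}$ rank-one terms. On active pairs, the discarded products contribute at most

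$$
\tilde O\big(Z^{2q}\,2^{-\ell}n^{-\eta/4}\big)=\tilde O\big(2^{-\ell}n^{-0.09\eta}\big)\le2^{-\ell-2}\sqrt\alpha\le2^{-\ell-2}\sqrt t .
$$

Here we used $16q\gamma=0.16\eta$ and $\sqrt\alpha=n^{-4\gamma}\ge n^{-\eta/400}$. The relative error in (B.3) is also below $2^{-\ell-2}$, because $2^\ell\le\sqrt n$. This proves (L1).

**Step 5: Cost.** Store the labels and the vectors that form the rank-one terms of all $t^{(a)}$ and $R_c^{(a)}$. This takes memory $\tilde O(n(\Omega+m))$ and time $\tilde O(n\Omega(\Omega+m))$. The time is $\tilde O(Qn^2)$ because $\Omega\le n$.

Each block term of $D^\ell$ is obtained by multiplying $O(1)$ stored vectors and combining $O(1)$ labels, in time $O(n)$. There are $\tilde O(4^\ell n^{\eta/2})\le Q4^\ell$ such terms, which proves (L2).

To evaluate an entry we do not use these terms. We compute the scalars $E^b_{ij}$, $(\delta_at)_{ij}$ and $(\delta_aR_c)_{ij}$ in time $\tilde O(\Omega+m)$, and then add the $\tilde O(1)$ kept products. An entry of $D$ costs $O(\Omega)$. This proves (L3), and Proposition 1 completes the proof. ∎
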